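\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Tsw}{T_{\rm sweep}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}

\title{Serving every walking distance at once:\\
the golden ratio in dynamic vehicle routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers differ in how far they will walk to meet a delivery vehicle, and a route designed for one walking distance is poorly suited to another. We ask how well a single vehicle can serve all distances at once. We study the dynamic traveling repairman problem with Poisson arrivals, uniform locations in the unit square, and i.i.d.\ on-site service times with uniformly bounded second moments, and we give each demand its own independent service radius. Suppose the radius distribution is fixed and has a density $f$ that is continuous and positive at zero. As the load $\rho$ tends to one, the optimal mean system time is asymptotic to
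\[
 \frac{\varphi^2 f(0)}{40\ln\varphi}\cdot\frac{1}{1-\rho}\ln\frac1{1-\rho},
\]
where $\varphi$ is the golden ratio. The lower bound holds for all stable policies, including those that steer toward waiting demands. The vehicle attains it by sweeping parallel lanes, shifting them by a golden fraction of their spacing after each round, and making short detours for the smallest radii. For small radii, the worst-case price of serving all radii together, relative to a sweep tuned to each, is exactly $\varphi^2/(5\ln\varphi)\approx1.088$. We also find the heavy-traffic order of the optimal mean system time for every radius distribution.
\end{abstract}

\section{Introduction}

One resident of a street will walk two blocks to meet a delivery van, while the next will barely leave the doorstep. The same van has to serve both. Cachon, Cetin, and Yu~\cite{CCY} recently showed that, when all customers accept a common service radius $r$ that is not too small, a van that repeats one covering route attains the optimal order of mean system time. That route depends on $r$. Suppose it consists of parallel lanes at spacing $2r$. A customer who would walk $2r$ then waits about twice as long as on lanes designed for that distance, and half of the customers who would walk $r/2$ are never reached. Can one trajectory be efficient for every radius at the same time? If it cannot, how much must be lost?

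We study this question in the dynamic traveling repairman model~\cite{BvR1991}, as extended in~\cite{CCY}, and let each demand arrive with its own radius $R$. If on-site service takes a fraction $\rho$ of the time, a unit-speed vehicle has average speed at most $1-\rho$. Lanes at spacing $2r$ have total length about $1/(2r)$, and a customer waits about half a pass over them. This gives the \emph{sweep benchmark}
\begin{equation}\label{eq:benchmark}
 \Tsw(r)=\frac{1}{4r(1-\rho)},
\end{equation}
which spends all of the vehicle's travel on the single radius $r$.

We show that the price of serving all radii at once is
\begin{equation}\label{eq:kappa}
 \kappa=\frac{\varphi^2}{5\ln\varphi}\approx1.0881,
 \qquad\text{where }\varphi=\frac{1+\sqrt5}{2}.
\end{equation}
A \emph{golden sweep} drives equally spaced lanes and moves them by the fraction $\varphi-1$ of their spacing after each round (Figure~\ref{fig:sweep}). It gives the customers of every small radius $r$ a mean system time of at most about $\kappa\,\Tsw(r)$, without using the radius distribution. Our main result is that no policy can guarantee a smaller factor. The competing policy may use curved or crossing paths, vary its shifts, and react to the locations and radii of the waiting demands.

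\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.65,font=\small,line join=round]
\foreach \off/\pos/\num in {0.25/0/0,0.868/5.5/1,0.486/11/2}{
 \begin{scope}[shift={(\pos,0)}]
  \fill[black!5] (0,0) rectangle (4,4);
  \fill[blue!20] (2.2,2.9) circle[radius=0.6];
  \fill[blue!20] (1.55,1.1) circle[radius=0.2];
  \fill (2.2,2.9) circle[radius=1.6pt];
  \fill (1.55,1.1) circle[radius=1.6pt];
  \draw[green!50!black,line width=1pt] (0,0)--(0,4)--(\off,4)--(\off,0)
   --(\off+1,0)--(\off+1,4)--(\off+2,4)--(\off+2,0)--(\off+3,0)
   --(\off+3,4)--(4,4)--(4,0)--cycle;
  \node[above] at (2,4) {Round $\num$};
 \end{scope}}
\end{tikzpicture}
\caption{Three rounds of a golden sweep. Every round reaches the customer with the large service disk. Only the last reaches the customer with the small disk.}
\label{fig:sweep}
\end{figure}

This gives the exact heavy-traffic constant for any fixed radius distribution whose density is continuous and positive at zero. For example, if $R$ is uniform on $[0,\bar r]$ or exponential with mean $\bar r$, the optimal mean system time is asymptotic to $\kappa\ln(1/(1-\rho))/(8\bar r(1-\rho))$. For an arbitrary radius distribution we find the order of the optimum. The formula reduces to that of~\cite{CCY} when $R$ is constant.

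\subsection{Related Literature}

Our model comes from dynamic vehicle routing and our benchmark from the literature on patrol. The golden shift is a familiar device in scheduling and in the study of sequences on a circle.

\paragraph{Dynamic vehicle routing.}
With service at exact locations, the optimal mean system time has order $(1-\rho)^{-2}$~\cite{BvR1991}. \c{C}elik and Modiano~\cite{CM2012} obtain order $(1-\rho)^{-1}$ for a fixed common radius, and Cachon, Cetin, and Yu~\cite{CCY} find the order for every common radius. The latter close by asking how a carrier should divide a budget of radii among customers. We take the radii as given and ask how to route. We use their travel budget and their M/G/1 lower bound, and our Lemma~\ref{lem:backlog} refines their count of unserved cells. For a static set of demands, Fan~\cite{Fan2026} proves a limit law for covering tours with a common radius, and Dumitrescu and T\'oth~\cite{DT2015} approximate shortest tours through disks of arbitrary radii.

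\paragraph{Search and patrol.}
Enright and Frazzoli~\cite[Theorems~2 and~5]{EF2011} show that a patroller with speed $v$ and a known sensing radius $r\to0$ needs mean time about $1/(4rv)$ to find a uniform target, and that parallel lanes achieve this. Equation~\eqref{eq:benchmark} is their value at $v=1-\rho$. Richardson and Belkin~\cite{RB1972} allocate search effort when the sweep width is uncertain. Pelc~\cite{Pelc2018} finds, up to constant factors, the cost of reaching one target at an unknown distance with an unknown sensing radius. Aggarwal and Saia~\cite{AS2020} use the golden ratio to search for a target of unknown size, with a guarantee that is optimal up to logarithmic factors. Theorem~\ref{thm:patrol} gives the exact constant for stationary patrol with an unknown small radius.

\paragraph{Golden-ratio schedules and sequences on a circle.}
Rotation by the golden ratio has been used for channel access~\cite{IR1984}, magnetic resonance imaging~\cite{Wink2007}, and security schedules~\cite{KST2018}. Its return times are classical~\cite{Slater1967}, and our upper bound rests on them. The closest result is due to Chaudhary and Khandelwal~\cite{CK2026}. They add up, over all stages, a quadratic cost of the gaps between the multiples of a fixed step modulo $p$. They determine the lower limit of the normalized minimum over steps, which is governed by the golden ratio. Their cost is a discrete form of our objective for uniform radii, restricted to sweeps with a constant shift. We therefore do not claim the golden shift, or its optimality among constant shifts, as new. Our contribution is the lower bound against all planar trajectories and all routing policies. Optimality among rotations does not by itself imply such a bound. For the spacing criteria of de Bruijn and Erd\H{o}s~\cite{dBE1949} and of Chung and Graham~\cite{CG1984}, other sequences do better than the golden rotation.

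\subsection{Notation and paper organization}
We write $\Omega=[0,1]^2$, $\eps=1-\rho$, and $x_+=\max\{x,0\}$. The relation $g\sim h$ means $g/h\to1$, and $g=\Theta(h)$ means that $g/h$ is bounded above and away from zero. The letter $C$ denotes a constant that may change from line to line. It depends at most on the model bounds $\lambda_-,\lambda_+,K$ defined below. Section~\ref{sec:main} gives the model and the results, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} lists open questions.

\section{Main Results}\label{sec:main}

\subsection{Model setup}
The model is that of~\cite{CCY} with individual radii. Arrivals are Poisson with rate $\lambda$. Each demand has a uniform location in $\Omega$, an on-site service time $S$ with mean $\bar s>0$, and a radius $R\in[0,\infty)$. These marks are mutually independent, i.i.d.\ across demands, and independent of the arrival times. The location and the radius are revealed on arrival. One vehicle moves in $\Omega$ at unit speed. It serves demands one at a time, at rest and without interruption, each at a point within distance $R$ of its location. The load is $\rho=\lambda\bar s<1$. As the load varies, we assume that $0<\lambda_-\le\lambda\le\lambda_+$ and $\E{S^2}\le K\bar s^2$ for fixed $\lambda_-,\lambda_+,K$.

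A policy is \emph{admissible} if its decisions use only the observed past and independent randomness. In particular, it does not know a service time before that service starts. It is \emph{stable} if it has a stationary regime in which finitely many demands are outstanding and every demand is eventually served. The system time of a demand runs from its arrival to the end of its service. We write $T$ for its stationary mean, $T(r)$ for its mean given $R=r$, and $T_*$ for the infimum of $T$ over admissible stable policies and their stationary regimes. As in~\cite{CCY}, our policies complete each route once they start it, while our lower bounds also allow rerouting at any time.

\subsection{Optimal mean system time in heavy traffic}

Our main theorem gives the exact asymptotics for a class of distributions that includes the exponential distributions and the uniform distributions on $[0,\bar r]$.

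\begin{theorem}[Exact heavy-traffic constant]\label{thm:constant}
Fix the distribution of $R$. Suppose that on some interval $[0,r_0]$ with $r_0>0$ it has a density $f$ that is continuous at zero, with $f(0)>0$. Then, as $\rho\to1$,
\[
 T_*\sim\frac{\kappa f(0)}{8}\cdot\frac1{1-\rho}\ln\frac1{1-\rho}.
\]
The golden sweep policies of Section~\ref{sec:golden}, with suitable parameters, satisfy $T\sim T_*$.
\end{theorem}

For a general distribution, let $r_*>0$ be the unique solution of
\begin{equation}\label{eq:rstar}
 \E{(r_*-R)_+}=1-\rho.
\end{equation}
A round trip of length $2(r_*-R)_+$ lets the vehicle treat a demand as if its radius were at least $r_*$. Thus $r_*$ is, up to a constant factor, the level to which the vehicle can afford to raise all radii by detours.

\begin{theorem}[Scaling for every radius distribution]\label{thm:order}
Fix $c\in(0,1)$. For all $c\le\rho<1$ and all distributions of $R$,
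\[
 T_*=\Theta\!\left(\frac{1+\E{1/\max\{R,r_*\}}}{1-\rho}\right),
\]
with constants that depend only on $c,\lambda_-,\lambda_+,K$.
\end{theorem}

When $R=r$ is constant, $r_*=r+1-\rho$ and we recover \cite[Theorem~1]{CCY}. The next corollary shows that the distributions of Theorem~\ref{thm:constant} lie at a transition.

\begin{corollary}[Power-law lower tails]\label{cor:power}
Fix a distribution with $\Pp(R\le r)=\Theta(r^\alpha)$ as $r\to0$, where $\alpha\ge0$. As $\rho\to1$,
\[
 T_*=\begin{cases}
 \Theta\bigl((1-\rho)^{-2/(1+\alpha)}\bigr),&\alpha<1,\\
 \Theta\bigl((1-\rho)^{-1}\ln\frac{1}{1-\rho}\bigr),&\alpha=1,\\
 \Theta\bigl((1-\rho)^{-1}\bigr),&\alpha>1.
 \end{cases}
\]
\end{corollary}

\subsection{Golden sweep policies}\label{sec:golden}

A golden sweep has an accuracy parameter $\eta\in(0,1/4]$ and a radius floor $b\in[0,1]$. Before operation, draw $V,\xi,\zeta$ independently and uniformly from $[0,1]$. Put $\tilde k=\varphi^V/\eta$, let $k$ be the smallest even integer with $k\ge\tilde k$, and set
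\[
 \Delta=\frac{k+4}{(1-2\eta)(1-\rho)}.
\]
Round $n\in\mathbb Z$ is released at time $(n+\zeta)\Delta$. Its \emph{lanes} are the vertical lines with horizontal coordinates in $(\mathbb Z+\xi+n\varphi)/k$. Its tour starts at the lower-left corner and runs alternately up and down the left edge, the $k$ lanes inside the square, and the right edge. It returns along the bottom edge, for a total length of $k+4$.

A demand is assigned to the first round released after its arrival that has a lane within distance $\max\{R,b\}$ of it. If that lane lies outside the square, an edge of the square is closer still. A detour of length $2(b-R)_+$ therefore suffices to serve the demand, and we pad any shorter detour to exactly this length. The vehicle performs the rounds in order. It starts each one as soon as that round has been released and the previous one is complete. When $b=0$, there are no detours and the policy does not depend on the distribution of $R$.

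\begin{theorem}[The price of serving all radii at once]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $H=\E{1/R}<\infty$. At every load $0<\rho<1$, the golden sweep with $b=0$ is stable and satisfies
\[
 T(r)\le(1+16\eta)\,\kappa\,\Tsw(r)+\frac{C}{\eta(1-\rho)}\qquad\text{for all }r>0.
\]
Consequently, $T_*\le(\kappa+C/\sqrt H)\,\E{\Tsw(R)}$ whenever $H\ge16$.
\item[(b)] For every $\kappa'<\kappa$ there is $M>1$ with the following property. If $R$ is uniform on $[r,Mr]$ and $M(1-\rho)/\lambda\le r\le1/M$, then $T_*\ge\kappa'\,\E{\Tsw(R)}$.
\end{enumerate}
\end{theorem}

In part (b), $H\to\infty$ as $r\to0$, so the constant $\kappa$ in part (a) cannot be lowered. The same constant governs patrol without any queueing. Let $\mathcal P_v$ be the class of stationary random continuous trajectories $\gamma:\mathbb R\to\Omega$ whose expected length per unit time is at most $v$. Let $D_\gamma(r)$ be the mean time, starting from time zero, until $\gamma$ comes within distance $r$ of an independent uniform point of $\Omega$.

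\begin{theorem}[Patrol with an unknown radius]\label{thm:patrol}
For every $v>0$,
\[
 \inf_{\gamma\in\mathcal P_v}\ \limsup_{r\to0}\ 4rv\,D_\gamma(r)=\kappa.
\]
\end{theorem}

\begin{remark}[Intuition for the constant]
In Theorem~\ref{thm:constant}, detours can absorb the radii below about $\sqrt{1-\rho}$. Integrating $f(0)\Tsw(r)$ from there to a fixed radius gives the stated formula without the factor $\kappa$. To see where $\varphi$ enters, consider the times at which the vehicle passes through a disk. As the disk grows, each newly captured pass splits a gap between these times in two. Our lower bound is tight when the two pieces are in the golden ratio (Lemma~\ref{lem:golden}). This split can repeat at all scales, since cutting the longer piece in the same way produces a copy of the shorter one.
\end{remark}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:props} states and proves three propositions. Proposition~\ref{prop:upper} bounds the system time under a golden sweep. Proposition~\ref{prop:area} bounds the area that any trajectory leaves uncovered, summed over many scales, and is the main step. Proposition~\ref{prop:lower} converts uncovered area into waiting demands. The remaining subsections deduce the theorems.

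\subsection{Golden sweeps and a lower bound for all policies}\label{sec:props}

\begin{proposition}[System time under a golden sweep]\label{prop:upper}
Suppose $2\lambda\E{(b-R)_+}\le\eta\eps$ and $\E{1/\max\{R,b\}}<\infty$. Then the golden sweep is stable and
\[
 T(r)\le\frac{(1+16\eta)\kappa}{4\eps\max\{r,b\}}+\frac{C}{\eta\eps}.
\]
\end{proposition}

For $\gamma\in\mathcal P_v$, define the mean uncovered area
\[
 U(t,w)=\E{\area\{x\in\Omega:\dist(x,\gamma[0,t])>w\}}.
\]
It is nonincreasing in both arguments. By stationarity, any interval of length $t$ may replace $[0,t]$.

\begin{proposition}[Uncovered area across scales]\label{prop:area}
Let $\gamma\in\mathcal P_v$, let $B\ge4$ be a power of two, and let $0<\theta_0\le1/2$. Put
\[
 \theta_j=\theta_0B^{-j},\qquad \tau_j=\frac{\kappa}{2v\theta_j},\qquad
 A_j=\int_0^{B\tau_j}\!\!\int_0^{2\theta_j}U(t,w)\dd w\dd t.
\]
There is an absolute constant $C$ such that, for every integer $N\ge B^{12}$,
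\[
 \frac1N\sum_{j=0}^{N-1}A_j\ge\frac{\kappa\ln B-C}{4v}.
\]
\end{proposition}

\begin{proposition}[Lower bound for all policies]\label{prop:lower}
For every $\kappa'<\kappa$ there is $M>1$, depending only on $\kappa'$, such that the following holds. Suppose $R$ has density at least $f_0$ on $[r_1,r_2]$, where $Mr_1\le r_2\le1$ and $\eps\le\lambda f_0r_1^2$. Then every admissible stable policy satisfies
\[
 T\ge\frac{\kappa'f_0}{4\eps}\ln\frac{r_2}{r_1}.
\]
\end{proposition}

\subsubsection{Proof of Proposition~\ref*{prop:upper}}

We first bound the time from a demand's arrival to the release of its round. On the circle $\mathbb R/\mathbb Z$, let $u_n(a)$ be the measure of the points farther than $a/2$ from each of $n$ consecutive multiples of $\varphi$, and put $\psi(a)=\frac12+\sum_{n\ge1}u_n(a)$. If $x_1$ is the demand's horizontal coordinate, then $kx_1$ is uniform modulo one. The next release comes after $\Delta/2$ on average. Given $k$, a demand with $\max\{R,b\}=w$ therefore waits $\Delta\,\psi(2kw)$ on average for the release of its round.

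We have $u_n(a)=\sum_i(g_i-a)_+$, where the $g_i$ are the gaps between the $n$ points. Hence $\psi$ is convex and nonincreasing. For $a\le1$, let $\nu(y)$ be the first return time of $y$ to an arc of length $a$ under rotation by $\varphi$. The points of the circle that first reach the arc after exactly $m\ge0$ steps have the same measure as the points of the arc with $\nu>m$. Summing over $m$ gives $\int\nu=1$ and $\sum_{n\ge1}u_n(a)=\frac12\int\nu(\nu-1)$, with integrals over the arc. Thus $\psi(a)=\frac12\int\nu^2$.

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, so that $F_n\varphi\equiv(-1)^{n+1}\varphi^{-n}$ modulo one. Take an arc of length $\varphi^{-j}=\varphi^{-j-1}+\varphi^{-j-2}$ with $j\ge0$. A subarc of length $\varphi^{-j-2}$ at one end is back in the arc after $F_{j+1}$ steps, and the rest is back after $F_{j+2}$ steps. Since $F_n^2\le\varphi^{2n}/5+1$ and $1+\varphi^3=2\varphi^2$,
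\[
 \psi(\varphi^{-j})\le\frac{\varphi^{-j-2}F_{j+1}^2+\varphi^{-j-1}F_{j+2}^2}{2}
 \le\frac12+\frac{\varphi^{j+2}}5.
\]
By convexity, $\psi$ lies below the linear interpolation of these bounds. Also $\psi=1/2$ on $[1,\infty)$. For all $a>0$ we obtain
\[
 \psi(a)\le\frac12+\frac{\chi(a)}{2a},\qquad\text{where }
 \chi(y)=\frac{2\varphi}{5}\,y(\varphi^2-y)\text{ on }[1,\varphi]
 \text{ and }\chi(\varphi a)=\chi(a).
\]
For every $w>0$, the random choice of $\tilde k$ averages $\chi$ over one period:
\[
 \E{\chi(2\tilde kw)}=\frac1{\ln\varphi}\int_1^\varphi\frac{\chi(y)}y\dd y
 =\frac{\varphi^2}{5\ln\varphi}=\kappa.
\]
Using $\tilde k\le k$ and $k+4\le(1+6\eta)\tilde k$, we conclude that
\begin{equation}\label{eq:release}
 \E{(k+4)\psi(2kw)}\le(1+6\eta)\frac{\kappa}{4w}+\frac C\eta.
\end{equation}
Since $(1+6\eta)/(1-2\eta)\le1+16\eta$, the mean time until release satisfies the bound in the proposition.

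It remains to bound the time after release. Condition on $V,\xi,\zeta$. A demand's round is a function of its arrival time $t$, its radius, and $y=kx_1\bmod1$. Different rounds therefore receive independent Poisson batches. The shift $(t,y)\mapsto(t+\Delta,y+\varphi)$ preserves the arrival intensity and carries round $n$ to round $n+1$. Every demand belongs to exactly one round, so each batch has mean size $\lambda\Delta$ and its radii have the distribution of $R$.

Put $\hat S=S+2(b-R)_+$. The round durations are i.i.d., with variance $\lambda\Delta\,\mathbb E[\hat S^2]\le C\Delta$ and mean
\[
 k+4+\lambda\Delta\,\mathbb E[\hat S]\le\Delta\bigl((1-2\eta)\eps+\rho+\eta\eps\bigr)=\Delta(1-\eta\eps).
\]
The rounds thus form a D/G/1 queue with load below one. The uniform phases $\xi,\zeta$ make the timetable stationary, so the construction of Loynes~\cite{Loynes1962} gives a stationary regime. By Kingman's inequality~\cite{Kingman1962}, the mean wait in a D/G/1 queue is at most the service variance divided by twice the difference between the interarrival time and the mean service time. Here this is at most $C/(\eta\eps)$.

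Seen from a typical demand, the other demands still form the original Poisson process, independently of its round. Its round therefore starts at most $C/(\eta\eps)$ after release on average. The round then lasts at most $\Delta+\bar s+2\le C/(\eta\eps)$ on average, including the demand's own service and detour. Adding the three contributions proves the bound. The mean system time is finite, so the policy is stable. \qed

\subsubsection{Proof of Proposition~\ref*{prop:area}}

All constants in this subsection are absolute. We use two lemmas, which we prove afterwards. The first concerns line segments that carry time labels in $(0,B)$. A \emph{window} is an interval $W=(s,s')\subset(0,B)$. We write $|W|=s'-s$ and $\mathrm dW=\mathrm ds\,\mathrm ds'$.

\begin{lemma}[Labeled segments]\label{lem:segments}
Let $\sigma_1,\dots,\sigma_n\subset\Omega$ be closed segments of total length $L$, with labels $t_1,\dots,t_n\in(0,B)$. For $\theta>0$, let $d_W(x)$ be the smaller of $2\theta$ and the distance from $x$ to $\bigcup_{t_i\in W}\sigma_i$. Then
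\begin{equation}\label{eq:segments}
 \int\!\!\int_\Omega\Bigl(\frac{\theta}{1+|W|}-d_W(x)\Bigr)\dd x\dd W
 \le\frac{\theta^2L}{\kappa}\ln(1+B)+CB^2(n\theta^3+\theta^2).
\end{equation}
\end{lemma}

The second says that a curve of finite length is nearly straight at most scales. It is an elementary form of the principle behind the traveling salesman theorem of Jones~\cite{Jones1990}.

\begin{lemma}[Straightening]\label{lem:straight}
Let $\Gamma$ be a curve of length $L$, parametrized by arclength, and let $\delta_j=\delta_0B^{-j}$ for $0\le j<N$. For each $j$ there is an inscribed polygonal curve with $n_j$ segments that is within $2\delta_j$ of $\Gamma$ at every parameter value, such that
\[
 \sum_{j=0}^{N-1}n_j\delta_j\le9N^{3/4}L+2\delta_0.
\]
\end{lemma}

Put $\delta_j=\theta_j/B$ and $\mathcal T=B\tau_{N-1}$. Then $\mathcal T$ is a multiple of every $B\tau_j$, and $v\mathcal T\ge1$. Apply Lemma~\ref{lem:straight} to $\gamma$ on $[0,\mathcal T]$. Its expected length is at most $v\mathcal T$, so
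\begin{equation}\label{eq:fewsegments}
 \sum_{j=0}^{N-1}\frac{\delta_j\E{n_j}}{v\mathcal T}\le10N^{3/4}.
\end{equation}

Fix $j$ and drop it from $\theta,\tau,\delta$. Run the $j$th polygon on the clock of $\gamma$, so that the two are always within $2\delta$ of each other. Divide $[0,\mathcal T]$ into slots of length $\tau$, and group the slots into blocks of $B$. Cut the polygon at the ends of the slots, allowing segments of length zero. Label each segment by the midpoint of its slot, measured in units of $\tau$ from the start of its block. Averaged over the blocks, the expected length per block is at most $vB\tau=\kappa B/(2\theta)$, and the expected number of segments per block is at most $B+\E{n_j}B\tau/\mathcal T$.

Consider a window $W=(s,s')$ in some block. If $|W|>2$, every time in $[s+1,s'-1]$ lies in a slot whose label is in $W$. The part of $\gamma$ traced during these times is therefore within $2\delta$ of the segments of $W$, and
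\[
 \E{\int_\Omega d_W}\le\int_0^{2\theta}U\bigl((|W|-2)\tau,w\bigr)\dd w+2\delta.
\]
If $|W|\le2$, we use $d_W\le2\theta$. Windows of length $t$ have density $B-t$, which gives
\[
 \E{\int\!\!\int_\Omega d_W\dd x\dd W}\le\frac B\tau A_j+5B\theta
 \qquad\text{and}\qquad
 \int\frac{\mathrm dW}{1+|W|}\ge B\ln(1+B)-B.
\]
Now take expectations in \eqref{eq:segments} and average over the blocks. The first term on its right side is at most $\frac12B\theta\ln(1+B)$. Dividing by $B\theta$ and using $\theta\tau=\kappa/(2v)$ and $\theta=B\delta$, we find
\[
 \frac{2v}{\kappa}A_j\ge\frac12\ln(1+B)-6-CB^3\,\frac{\delta_j\E{n_j}}{v\mathcal T}-CB^2\theta_j.
\]
By \eqref{eq:fewsegments} and $\sum_j\theta_j\le1$, the last two terms sum over $j$ to at most $CB^3N^{3/4}\le CN$. This proves the proposition. \qed

\medskip
The constant $\kappa$ in Lemma~\ref{lem:segments} comes from the following inequality. Define
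\[
 \beta=\frac{2-2\varphi^3\ln\varphi/\sqrt5}{2-\varphi^2/2}\approx0.2558,
 \qquad
 \ell(x,y)=(1-\beta)\ln\frac{xy}{x+y}+\frac\beta2\ln(xy).
\]
The function $\ell$ is symmetric and increasing in each argument, and $\ell(x,x)-\ell(1,1)=\ln x$. For $p,h,q>0$, put
\begin{align*}
 I(p,h,q)&=\int_0^p\!\!\int_0^q\frac{\mathrm ds\,\mathrm ds'}{h+s+s'},
 \qquad J(p,h,q)=\frac{I(p,h,q)^2}{pq},\\
 \Lambda(p,h,q)&=\ell(p,h+q)-\ell(p,h)
 =(1-\beta)\ln\frac{(h+p)(h+q)}{h(h+p+q)}+\frac\beta2\ln\frac{h+q}h.
\end{align*}
Note that $\Lambda$ is positive and increasing in $p$.

\begin{lemma}[Golden inequality]\label{lem:golden}
For all $p,h,q>0$,
\[
 \kappa J(p,h,q)\le\tfrac12\bigl(\Lambda(p,h,q)+\Lambda(q,h,p)\bigr),
\]
with equality when $p=q=\varphi h$.
\end{lemma}

\begin{proof}
Both sides are unchanged when $p,h,q$ are multiplied by a common factor, so assume $pq=1$. Then $p+q\ge2$. With $z=h(h+p+q)$, the right side equals
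\[
 (1-\beta)\ln\Bigl(1+\frac1z\Bigr)+\frac\beta4\ln\frac{z+1}{h^2}.
\]
Direct integration gives $-\partial I/\partial h=\ln(1+1/z)$, and $I\to0$ as $h\to\infty$. Changing variables from $h$ to $z$ gives
\[
 I(p,h,q)=\int_z^\infty\frac{\ln(1+1/y)}{\sqrt{(p+q)^2+4y}}\dd y.
\]
Keep $z$ fixed and lower $p+q$ to $2$. Both $I$ and $h$ increase, so the left side of the inequality increases and the right side decreases. It therefore suffices to treat $p=q=1$.

Put $u=1/(1+h)\in(0,1)$. Then
\[
 I=\int_0^u\frac{-\ln(1-y^2)}{y^2}\dd y
 =\sum_{i\ge1}\frac{u^{2i-1}}{i(2i-1)}
 =\frac{(1+u)\ln(1+u)+(1-u)\ln(1-u)}{u},
\]
and we must show that
\[
 G(u)=-(1-\beta)\ln(1-u^2)-\frac\beta2\ln(1-u)-\kappa I^2\ge0.
\]
At $u=1/\varphi$ we have $1-u^2=u$, $1-u=u^2$, $I=\sqrt5\ln\varphi/\varphi$, and $\mathrm dI/\mathrm du=\varphi^2\ln\varphi$. By the definitions of $\kappa$ and $\beta$,
\[
 G(1/\varphi)=\ln\varphi-\ln\varphi=0,\qquad
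 G'(1/\varphi)=2(1-\beta)+\frac{\beta\varphi^2}2-\frac{2\varphi^3\ln\varphi}{\sqrt5}=0.
\]

We now check that every Taylor coefficient of $G$ at zero is nonnegative, except that of $u^2$. The constant term is zero and the odd coefficients are positive. Let $e_m$ be the coefficient of $u^{2m}$ in $I^2$. Positive integers with $i+l=m+1$ satisfy $il\ge m$, so for $m\ge2$,
\[
 me_m\le\sum_{i+l=m+1}\frac1{(2i-1)(2l-1)}=\frac1m\sum_{i=1}^m\frac1{2i-1}\le\frac23.
\]
The coefficient of $u^{2m}$ in $G$ is $(1-3\beta/4-\kappa me_m)/m$. It is positive for $m\ge2$, because $1-3\beta/4>0.8>2\kappa/3$. Hence $G(u)/u$ is convex on $(0,1)$. It vanishes together with its derivative at $1/\varphi$, so it is nonnegative. The point $u=1/\varphi$ corresponds to $h=1/\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segments}]
Both sides of \eqref{eq:segments} are continuous in the endpoints and the labels. We may therefore assume that the labels are distinct, that all segments have positive length, and that no two are parallel.

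\emph{Rays and contacts.} A \emph{ray} $e=(y,\mathbf n)$ of $\sigma_i$ consists of a point $y\in\sigma_i$ other than an endpoint and one of the two unit normals to $\sigma_i$. Under arclength, the rays of all segments have total measure $2L$. Let $O(e,w)$ be the open disk with center $y+w\mathbf n$ and radius $w$. These disks grow with $w$ and never meet $\sigma_i$. We discard the rays for which $y$ lies on a second segment. We also discard those for which some $O(e,w)$ is tangent to the lines of two other segments. Only finitely many rays are lost, since three pairwise nonparallel lines have at most four common tangent circles.

For $j\ne i$, let $w_j(e)\in(0,\infty]$ be the supremum of the radii $w$ for which $O(e,w)$ misses $\sigma_j$. For a window $W\ni t_i$, let $w_W(e)$ be the minimum of $w_j(e)$ over $j\ne i$ with $t_j\in W$, or $\infty$ if there is no such $j$. Among the points of the segments of $W$, the point $y$ is nearest to $y+u\mathbf n$ exactly when $u\le w_W(e)$. It is the only nearest point when $u<w_W(e)$.

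Call $(e,j)$ a \emph{contact} if $w=w_j(e)$ is finite, the disk $O=O(e,w)$ touches $\sigma_j$ at a point other than an endpoint, and no segment that meets $O$ has its label between $t_i$ and $t_j$. For a contact, mark on $[0,B]$ its two ends and the labels of all segments that meet the open disk $O$. The labels $t_i$ and $t_j$ lie between the same two consecutive marks, and they cut that interval into three pieces. Let $h=|t_i-t_j|$ be the length of the middle piece, $p$ the length of the outer piece next to $t_i$, and $q$ the length of the outer piece next to $t_j$.

The \emph{windows of the contact} are those that contain $t_i$ and $t_j$ and have $w_W(e)=w$. They are the windows that extend at most $p$ beyond $t_i$ and at most $q$ beyond $t_j$. Integrating over them and maximizing over $w$ gives
\begin{equation}\label{eq:onecontact}
 \int\!\!\int_0^w\Bigl(\frac\theta{1+|W|}-u\Bigr)\dd u\dd W
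 =\theta w\,I(p,1+h,q)-\frac{w^2pq}2\le\frac{\theta^2}2J(p,1+h,q).
\end{equation}

\emph{Reduction to contacts.} Let $Z$ consist of $\partial\Omega$ and the endpoints of all segments. Call a ray \emph{regular} if $\dist(y,Z)>4\theta$. Fix $W$, and consider the points $y+u\mathbf n$, where $e$ is a regular ray of a segment of $W$ and $0<u<\min\{2\theta,w_W(e)\}$. They lie in $\Omega$ and have $d_W=u$, and this parametrization is injective with Jacobian one. Almost every other point of $\Omega$ either has $d_W=2\theta$ or lies within $6\theta$ of $Z$. In the first case the integrand of \eqref{eq:segments} is negative. Points of the second kind have area at most $C(n\theta^2+\theta)$, and the integrand is at most $\theta$. They account for the last term of \eqref{eq:segments}.

A regular ray with $w_W(e)\ge2\theta$ contributes at most $\int_0^{2\theta}(\theta-u)\dd u=0$. If instead $w_W(e)<2\theta$, the disk $O(e,w_W(e))$ touches another segment of $W$ within $4\theta$ of $y$, and hence not at an endpoint. In this case $W$ is a window of exactly one contact of $e$. Conversely, all windows of a contact of $e$ with radius below $2\theta$ occur in this way. By \eqref{eq:onecontact} and $J\ge0$, it remains to prove that
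\begin{equation}\label{eq:contacts}
 \kappa\int\sum_{\text{contacts of }e}J(p,1+h,q)\dd e\le2L\ln(1+B),
\end{equation}
where we now include all rays and all their contacts.

\emph{Symmetry.} Given a contact $(e,j)$ with $e$ a ray of $\sigma_i$, let $e'$ be the ray of $\sigma_j$ that points from the point of tangency to the center of $O$. Then $(e',i)$ is a contact with the same disk and the same $h$, and with $p$ and $q$ exchanged. For fixed $i,j$ and fixed normals, the map $e\mapsto e'$ is the reflection in an angle bisector of the two lines, so it preserves arclength. Thus $\Lambda(p,1+h,q)$ and $\Lambda(q,1+h,p)$ have the same total over all contacts. By Lemma~\ref{lem:golden}, the left side of \eqref{eq:contacts} is at most
\[
 \int\sum_{\text{contacts of }e}\Lambda(p,1+h,q)\dd e.
\]

\emph{Telescoping.} Fix a ray $e$ of $\sigma_i$. For each $w$, place marks on $[0,B]$ as above for the disk $O(e,w)$. Let $g_-(w)$ and $g_+(w)$ be the distances from $t_i$ to the nearest marks on its left and right. They are nonincreasing in $w$ and lie in $[0,B]$. Hence $\ell(1+g_-,1+g_+)$ is nonincreasing, and its total decrease is at most $\ln(1+B)$.

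At the radius of a contact $(e,j)$, the two distances are $p$ and $h+q$. At every larger radius $t_j$ is marked, so they are at most $p$ and $h$. The function therefore jumps down by at least $\Lambda(1+p,1+h,q)\ge\Lambda(p,1+h,q)$. Different contacts of $e$ have different radii, so their values of $\Lambda(p,1+h,q)$ sum to at most $\ln(1+B)$. Integrating over $e$ proves \eqref{eq:contacts}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:straight}]
Extend $\Gamma$ as a constant beyond $L$. Let $\Gamma_a$ be its piecewise linear interpolation at the multiples of $a$. Then $|\Gamma-\Gamma_a|\le a$, and $\Gamma_a'$ is the average of $\Gamma'$ over each grid interval. The differences $\Gamma_a'-\Gamma_{2a}'$ for $a\in\delta_02^{\mathbb Z}$ are thus orthogonal in $L^2[0,\infty)$, and their squared norms sum to at most $\|\Gamma'\|_2^2=L$. Choose a power of two $Q$ with $N^{1/4}\le Q<2N^{1/4}$, and put $E_j=\|\Gamma'_{\delta_j}-\Gamma'_{Q\delta_j}\|_2^2$. Each orthogonal difference appears in at most $\log_2Q$ of the $E_j$, so $\sum_jE_j\le QL$.

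Cover $[0,L]$ by at most $1+L/(Q\delta_j)$ grid intervals of length $Q\delta_j$. Call an interval rough if the integral of $|\Gamma'_{\delta_j}-\Gamma'_{Q\delta_j}|$ over it exceeds $\delta_j$. By the Cauchy--Schwarz inequality, a rough interval contributes at least $\delta_j/Q$ to $E_j$. Use the $Q$ segments of $\Gamma_{\delta_j}$ on each rough interval and the single segment of $\Gamma_{Q\delta_j}$ on every other interval. This polygon is within $2\delta_j$ of $\Gamma$, and $n_j\delta_j\le\delta_j+L/Q+Q^2E_j$. The sum over $j$ is at most $2\delta_0+(N/Q+Q^3)L\le2\delta_0+9N^{3/4}L$.
\end{proof}

\subsubsection{Proof of Proposition~\ref*{prop:lower}}

Fix an admissible stable policy with $T<\infty$, and let $\gamma$ be its stationary trajectory. The policy is also admissible for the common radius $\sqrt2$, with the individual radii acting as independent randomness. Hence \cite[Proposition~2 and its proof]{CCY} gives the travel budget and the M/G/1 bound
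\begin{equation}\label{eq:ccy}
 \gamma\in\mathcal P_\eps,\qquad T\ge\bar s+\frac{\lambda\E{S^2}}{2\eps}.
\end{equation}
By Little's law, $\lambda T$ is the mean number of demands outstanding at time zero. The next lemma limits what the vehicle gains from knowing where the demands are.

\begin{lemma}[Backlog in the uncovered area]\label{lem:backlog}
Let $\mathcal R\subset[0,w]$ be an interval, and let $0\le t<t'$, $0<a\le1$, and $0\le\mu\le\lambda(t'-t)\Pp(R\in\mathcal R)$. Among the demands that arrive during $[-t',-t)$ with radius in $\mathcal R$, the mean number outstanding at time zero is at least
\[
 \mu\,U(t',w+a)-3\sqrt\mu/a.
\]
\end{lemma}

Fix a power of two $B\ge4$. Let $N=\lfloor\log_B(r_2/r_1)\rfloor$, and suppose $N\ge B^{12}$. We use the notation of Proposition~\ref{prop:area} with $v=\eps$ and $\theta_0=r_2/2$. For $0\le j<N$, put $a_j=2\theta_j/B$. The intervals $(a_j,Ba_j]$ are disjoint and lie in $[r_1,r_2]$.

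For $2\le i\le B$ and $1\le l\le B$, apply the lemma with $\mathcal R=((i-1)a_j,ia_j]$, $t=(l-1)\tau_j$, $t'=l\tau_j$, $a=a_j$, and
\[
 \mu=\lambda f_0a_j\tau_j=\frac{\kappa\lambda f_0}{B\eps}.
\]
By monotonicity, the main term $\mu\,U(l\tau_j,(i+1)a_j)$ is at least $\lambda f_0$ times the integral of $U$ over $[l\tau_j,(l+1)\tau_j]\times[(i+1)a_j,(i+2)a_j]$. These rectangles cover $[0,B\tau_j]\times[0,2\theta_j]$ except for a set of area at most $4Ba_j\tau_j=4\kappa/\eps$. For the error term, the assumption $\eps\le\lambda f_0r_1^2$ gives $\sqrt\mu\le\lambda f_0r_1/\eps$, and we have $\sum_jr_1/a_j\le2$.

The groups of demands indexed by $(i,l,j)$ are disjoint. Summing over them and dividing by $\lambda$ gives
\[
 T\ge f_0\sum_{j=0}^{N-1}\Bigl(A_j-\frac{4\kappa}\eps\Bigr)-\frac{6B^2f_0}\eps
 \ge\frac{f_0N(\kappa\ln B-C)}{4\eps},
\]
where the second inequality uses Proposition~\ref{prop:area} and $C$ is absolute. Finally, $\ln(r_2/r_1)\le(N+1)\ln B$. Choosing first $B$ and then $M$ large enough in terms of $\kappa'$ proves the proposition. \qed

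\begin{proof}[Proof of Lemma~\ref{lem:backlog}]
After independent thinning, we may assume that the mean number of these demands is exactly $\mu$. Divide $\Omega$ into $m^2$ equal squares with $m=\lceil\sqrt2/a\rceil\le3/a$, so that each has diameter at most $a$. Call a square missed if it contains a point farther than $w+a$ from $\gamma[-t',0]$. The expected fraction of missed squares is at least $U(t',w+a)$. Every point of a missed square is farther than $w$ from the path, so all the demands under consideration in that square are outstanding.

The number $X$ of these demands in a given square is Poisson with mean $\mu/m^2$. However the path depends on the arrivals,
\[
 \E{X\mathbf 1_{\rm missed}}\ge\frac{\mu}{m^2}\Pp(\text{missed})-\E{\Bigl|X-\frac\mu{m^2}\Bigr|}
 \ge\frac{\mu}{m^2}\Pp(\text{missed})-\frac{\sqrt\mu}{m}.
\]
Summing over the squares proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:constant}}

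For the upper bound, take $\eta=(\ln(1/\eps))^{-1/2}$ and $b=\eta\sqrt\eps$. Then $2\lambda\E{(b-R)_+}\sim\lambda f(0)\eta^2\eps$, which is below $\eta\eps$ for small $\eps$. Moreover,
\[
 \E{1/\max\{R,b\}}\sim f(0)\ln\frac1b\sim\frac{f(0)}2\ln\frac1\eps.
\]
Averaging the bound of Proposition~\ref{prop:upper} over $R$ gives $T\le(1+o(1))\kappa f(0)\ln(1/\eps)/(8\eps)$.

For the lower bound, fix $\kappa'<\kappa$ and $0<f_0<f(0)$. Choose $0<r_2\le\min\{r_0,1\}$ with $f\ge f_0$ on $[0,r_2]$, and put $r_1=\sqrt{\eps/(\lambda f_0)}$. Then $\ln(r_2/r_1)\sim\frac12\ln(1/\eps)$, and Proposition~\ref{prop:lower} gives $T_*\ge(1-o(1))\kappa'f_0\ln(1/\eps)/(8\eps)$. Let $\kappa'\uparrow\kappa$ and $f_0\uparrow f(0)$. \qed

\subsection{Proofs of Theorem~\ref*{thm:order} and Corollary~\ref*{cor:power}}

For the upper bound, take $\eta=1/4$ and $b=\min\{1,c_1r_*\}$, where $c_1=\min\{1,1/(8\lambda_+)\}$. Since $(b-R)_+\le c_1(r_*-R)_+$, equation \eqref{eq:rstar} gives $2\lambda\E{(b-R)_+}\le\eps/4$. Proposition~\ref{prop:upper} applies, and $1/\max\{R,b\}\le1+1/(c_1\max\{R,r_*\})$ gives the required bound.

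For the lower bound, put $w_i=2^ir_*$. Divide the radii into the classes $\mathcal R_0=[0,r_*]$ and $\mathcal R_i=(w_{i-1},w_i]$ for $i\ge1$, with probabilities $m_i$. Call class $i$ heavy if $m_iw_i\ge\eps$. Class $0$ is heavy by \eqref{eq:rstar}. The classes that are not heavy satisfy $\sum m_i/w_i\le\sum_{i\ge1}\eps/w_i^2\le m_0/w_0$. Therefore
\begin{equation}\label{eq:heavy}
 \E{1/\max\{R,r_*\}}\le2\sum_{i\ge0}\frac{m_i}{w_i}\le4\sum_{i\text{ heavy}}\frac{m_i}{w_i}.
\end{equation}

Fix an admissible stable policy with $T<\infty$, and let $K_1=\max\{1,2304/\lambda_-\}$. Classes with $K_1w_i>1/8$ contribute at most $8K_1$ to the last sum. For any other heavy class, apply Lemma~\ref{lem:backlog} with $a=K_1w_i$, $t=0$, $t'=1/(16a\eps)$, and $\mu=\lambda m_it'$. The points within distance $x$ of a curve of length $L$ have area at most $2xL+\pi x^2$~\cite[Eq.~(4.9)]{Steele1990}. Together with \eqref{eq:ccy}, this gives
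\[
 U(t',w_i+a)\ge U(t',2a)\ge1-4a\eps t'-4\pi a^2\ge\tfrac12.
\]
Because the class is heavy, $a^2\mu\ge\lambda K_1/16\ge144$, so $3\sqrt\mu/a\le\mu/4$. On average the class thus has at least $\mu/4=\lambda m_i/(64K_1w_i\eps)$ outstanding demands. Little's law and \eqref{eq:heavy} now give $\E{1/\max\{R,r_*\}}\le C\eps T+C$. Since \eqref{eq:ccy} also gives $\eps T\ge c^2/(2\lambda_+)$, the lower bound follows.

For the corollary, \eqref{eq:rstar} reads $\int_0^{r_*}\Pp(R\le w)\dd w=\eps$, so $r_*=\Theta(\eps^{1/(1+\alpha)})$. The expectation in Theorem~\ref{thm:order} equals $\int_{r_*}^\infty\Pp(R\le w)w^{-2}\dd w$. It has order $r_*^{\alpha-1}$, $\ln(1/r_*)$, or $1$ in the three cases. \qed

\subsection{Proofs of Theorems~\ref*{thm:price} and~\ref*{thm:patrol}}

The first claim of Theorem~\ref{thm:price}(a) is Proposition~\ref{prop:upper} with $b=0$. The second follows by averaging over $R$ with $\eta=1/\sqrt H$. For part (b), take $M$ from Proposition~\ref{prop:lower} and set $r_1=r$, $r_2=Mr$, and $f_0=1/((M-1)r)$. Then $\lambda f_0r_1^2\ge\lambda r/M\ge\eps$ and $\E{1/R}=f_0\ln M$, so the proposition gives the claim.

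For Theorem~\ref{thm:patrol}, drive the tours of a golden sweep back to back at speed $v$, with uniform phases. This trajectory belongs to $\mathcal P_v$. A point is reached by the end of the first full round that has a lane within distance $r$ of it, so \eqref{eq:release} gives
\[
 vD_\gamma(r)\le\E{(k+4)\bigl(\psi(2kr)+1\bigr)}\le(1+6\eta)\frac\kappa{4r}+\frac C\eta.
\]
Letting $r\to0$ and then $\eta\to0$ shows that the infimum is at most $\kappa$.

Conversely, suppose $\gamma\in\mathcal P_v$ has $4rvD_\gamma(r)\le\kappa'$ for all $r\le2\theta_0$, where $0<\theta_0\le1/2$. Since $D_\gamma(w)=\int_0^\infty U(t,w)\dd t$ and $U\le1$,
\[
 A_j\le2\theta_{j+1}B\tau_j+\int_{2\theta_{j+1}}^{2\theta_j}D_\gamma(w)\dd w
 \le\frac{4\kappa+\kappa'\ln B}{4v}.
\]
Proposition~\ref{prop:area} gives $\kappa'\ln B\ge\kappa\ln B-C$ for arbitrarily large $B$. Hence $\kappa'\ge\kappa$. \qed

\section{Conclusion}\label{sec:conclusion}

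A carrier whose customers accept different walking distances does not need a separate route for each distance. A sweep with golden shifts serves every small radius within about nine percent of the sweep benchmark for that radius, and no policy can guarantee less. When the radii have a fixed density that is continuous and positive at zero, this sweep with short detours is asymptotically optimal in heavy traffic. Its lanes and its release times are all chosen before any demand arrives.

The exact constant is an asymptotic statement. The leading term of Theorem~\ref{thm:constant} exceeds the M/G/1 delay only by a logarithm, so lower-order terms will matter at practical loads, and our estimates of them are not sharp. We have also not found the best constant for each individual distribution. What is it for two radii in a given ratio, where a different shift may do better? It would also be useful to know how the price $\kappa$ changes when the vehicle may stop only at a limited number of lockers, or when willingness to walk varies between neighborhoods.

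\end{document}
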